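# A Short Proof of Algorithmic Chaining under One-Sided Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cesa-Bianchi, Gaillard, Gentile and Gerchinovitz (2017) proved that, with Lipschitz losses and one-sided feedback, a polynomial-time learner can compete with all Lipschitz policies on $[0,1]^d$. Their regret bound is $O(\sqrt{T\ln T})$ for $d=1$ and $\tilde O(T^{(d-1/3)/(d+2/3)})$ for $d\ge2$. We give a short proof of this result from two elementary lemmas. Our algorithm uses one loss estimate and one potential, with no forced exploration and no penalties. The proof also lowers the running time and improves the regret to $\tilde O(\sqrt T)$ for $d=2$ and to the minimax rate $O(T^{(d-1)/d})$ for $d\ge3$. The same argument gives their entropy integral bounds for general policy classes, under both one-sided and full information feedback.

**Keywords:** online learning, nonparametric, chaining, one-sided feedback.

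## 1. Introduction

In contextual online learning, a learner repeatedly sees a context, picks an action, and pays a loss that an adversary has fixed in advance. Its regret is its total loss minus that of the best policy in a reference class, where a policy maps contexts to actions. For Lipschitz policies on $[0,1]^d$ with $d\ge2$, and Lipschitz losses that are revealed in full, the minimax regret over $T$ rounds is $T^{(d-1)/d}$ up to logarithmic factors (Hazan and Megiddo, 2007; Rakhlin et al., 2015).

Cesa-Bianchi, Gaillard, Gentile and Gerchinovitz (2017), henceforth CGGG, studied a weaker feedback suggested by reserve prices in auctions. Actions lie in $[0,1]$, and playing an action reveals only its own loss and the losses of larger actions. Their main theorem (CGGG, Theorem 6) gives an explicit algorithm for this model with regret $O(\sqrt{T\ln T})$ if $d=1$ and $O\big(T^{(d-1/3)/(d+2/3)}(\ln T)^{3/2}\big)$ if $d\ge2$. It takes time $O\big(T^{(1+\log_2 3)/(d+2/3)}\big)$ per round.

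Their proof places separate learners on the nodes of a tree and adds up the regrets along the paths of the *comparator*. On those paths the loss estimates may have large variance, because the comparator's losses may rarely be observed. Handling this takes forced exploration, node-specific estimates, a penalized version of Exp4, and a recursion of penalties that moves the variance up to the root. The proof also needs a wavelet-like approximation lemma and a joint optimization of the coupled parameters.

**Our contributions.** We prove this guarantee with an algorithm for which the difficulty does not arise. We track a single potential, a nested soft minimum of the estimated losses. Its second-order terms are averaged along the path of the *learner*, where the variance is small on average (Lemma 6). One loss estimate serves all scales. It is obtained by importance weighting the slope of the loss (Lemma 1).

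Both lemmas follow from Jensen's inequality and $e^u\ge1+u$. Approximating a policy reduces to rounding, and each scale is tuned separately. No outside regret bound is used.

The resulting bounds are at least as strong as those of all three chaining theorems of CGGG, under the same assumptions (Table 1). CGGG state these theorems for three particular algorithms, which we replace by one. We do not revisit their results for bandit feedback or semi-Lipschitz losses, which do not use chaining.

| Feedback and policies | CGGG | This paper |
|---|---|---|
| One-sided, Lipschitz | Theorem 6 | Theorem 4 |
| regret, $d=1$ | $\sqrt{T\ln T}$ | $\sqrt{T\ln T}$ |
| regret, $d=2$ | $T^{5/8}(\ln T)^{3/2}$ | $T^{1/2}(\ln T)^{3/2}$ |
| regret, $d\ge3$ | $T^{(d-1/3)/(d+2/3)}(\ln T)^{3/2}$ | $T^{(d-1)/d}$ |
| time per round | $T^{(1+\log_23)/(d+2/3)}$ | $T^{1/\max\{d,2\}}$ |
| One-sided, any class | Theorem 4 | Corollary 3 |
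| Full information, any class | Theorem 7 | Theorem 5 |

*Table 1: Correspondence of results. Constant factors are omitted.*

**Setting and main definitions.** Contexts lie in a set $\mathcal X$, and actions lie in a metric space $(\mathcal Y,\rho)$ of diameter at most $1$. An oblivious adversary fixes contexts $x_1,\dots,x_T$ and $1$-Lipschitz losses $\ell_1,\dots,\ell_T:\mathcal Y\to[0,1]$. In round $t$ the learner sees $x_t$ and draws an action $\hat y_t$.

With *full information* it then sees $\ell_t$. With *one-sided feedback*, $\mathcal Y=[0,1]$ and it sees the restriction of $\ell_t$ to $[\hat y_t,1]$. The regret against a class $\mathcal F\subseteq\mathcal Y^{\mathcal X}$ is
$$\mathrm{Reg}_T(\mathcal F)=\mathbb E\sum_{t=1}^T\ell_t(\hat y_t)-\inf_{f\in\mathcal F}\sum_{t=1}^T\ell_t(f(x_t)).$$

For $Q\subseteq\mathcal X$ put $\rho_Q(f,g)=\sup_{x\in Q}\rho(f(x),g(x))$. Let $\mathcal N(u)$ be the size of a smallest $u$-cover of $\mathcal F$ for $\rho_{\mathcal X}$, with centers in $\mathcal F$ as in CGGG. Cubes carry the sup norm. Running times are for fixed $d$ and count arithmetic operations and evaluations of $\exp$, $\ln$ and $\ell_t$.

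**Organization of the paper.** Section 2 discusses earlier work. Section 3 introduces the loss estimate, Section 4 gives the algorithm and the one-sided bounds, and Section 5 treats full information. The whole proof of the main result, Theorem 4, is in Appendices A–C. The other consequences are derived in Appendix D.

## 2. Related Work

Chaining goes back to Dudley (1967). It was used to design online algorithms by Cesa-Bianchi and Lugosi (1999), Gaillard and Gerchinovitz (2015), and CGGG. We take from CGGG the hierarchy of covers, the dyadic partition of the contexts, the weighting by cumulative probabilities, and the integral comparison in (8). Han et al. (2020) developed an efficient chaining algorithm for first-price auctions.

Nested soft minima are not new. They define the nested logit model of discrete choice and the nested exponential weights algorithm of Martin et al. (2022). Related recursions appear in Koren et al. (2017) for bandits with movement costs, and in Asadi and Abbe (2019), who connect them with chaining.

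The work closest to ours in method is that of Eldowa and Gaillard (2026), which builds on Eldowa et al. (2026). They use a nested entropy regularizer on a tree of policies under *two-point* feedback. For Lipschitz policies with values in $[0,1]$, they obtain regret $\tilde O(T^{d/(d+1)})$ in logarithmic time per round. Our potential is a dual form of this kind of regularizer. For one-sided feedback they list the rate of CGGG, and we know of no other proof or improvement of that rate.

Zuo (2026), also under two-point feedback, estimates losses on an ordered set from importance-weighted increments and uses monotone components to control the sign of the estimates. Our estimate applies the same two principles to one-sided feedback. The denominator in Lemma 1(b) recalls the implicit exploration of Kocák et al. (2014), but here it arises only in the analysis.

What we add is the bound of Lemma 1(b), valid at all scales at once, and the observation that this bound is all the nested potential needs.

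## 3. Warmup: Estimating a Loss from Its Slope

Consider one round with one-sided feedback. The action $\hat y$ is drawn from a finitely supported distribution $p$ on $[0,1]$, with distribution function $P(z)=p([0,z])$. The loss $\ell$ is $1$-Lipschitz, so it is the integral of a derivative $\ell'\in[-1,1]$ defined almost everywhere. With the convention $0/0=0$, set
$$w(z)=\frac{\mathbb I\{\hat y\le z\}}{P(z)},\qquad \hat\ell(y)=\ell(1)-(1-y)+\int_y^1\big(1-\ell'(z)\big)\,w(z)\,dz. \tag{1}$$
This uses only the observed part of $\ell$.

The weighted quantity $1-\ell'$ is nonnegative, so $\hat\ell$ can fall steeply but cannot rise steeply. Hence $\hat\ell(y)$ can be far above a nearby value only because of the weights to the right of $y$, and those are at most $1/P(y)$. We measure this gap with the function
$$\psi(u)=\frac{u^2}{1+u}=u-1+\frac1{1+u},$$
which is convex and increasing on $[0,\infty)$ and vanishes at $0$.

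**Lemma 1.** *Fix $y$ with $p(y)>0$.*

*(a) We have $\mathbb E\,\hat\ell(y)=\ell(y)$.*

*(b) For all $h,\alpha>0$ and every interval $J\subseteq[0,1]$ of length at most $h$ that contains $y$,*
$$\mathbb E\,\psi\Big(\frac{\alpha}{2h}\big(\hat\ell(y)-\inf_J\hat\ell\,\big)\Big)\le\frac{\alpha^2}{P(y)+\alpha}.$$

The proof is in Appendix A.

## 4. One-Sided Feedback

### 4.1 Chaining with a single potential

A *local covering* of $\mathcal F$ of depth $M$ consists of:

- finite partitions $\mathcal P_0=\{\mathcal X\},\mathcal P_1,\dots,\mathcal P_M$ of $\mathcal X$, each refining the previous one;
- finite subsets $\mathcal G_0=\{g_0\},\mathcal G_1,\dots,\mathcal G_M$ of $\mathcal F$.

We require that for every $f\in\mathcal F$, every $m$ and every cell $Q\in\mathcal P_m$,
$$\text{some } f_{m,Q}\in\mathcal G_m \text{ satisfies } \rho_Q(f,f_{m,Q})\le2^{-m}. \tag{2}$$
For Lipschitz policies, the cells will be dyadic cubes and $\mathcal G_m$ will be a grid of constants.

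The *children* of $g\in\mathcal G_{m-1}$ on a cell $Q\in\mathcal P_m$ form the set
$$\mathcal C_m(Q,g)=\{g'\in\mathcal G_m:\ \rho_Q(g,g')\le3\cdot2^{-m}\}.$$
It is nonempty by (2) with $f=g$. Let $B_m$ be an upper bound on the sizes of these sets, and put $H_m=|\mathcal P_m|\ln B_m$.

Given learning rates $\eta_m>0$ and loss estimates $\hat\ell_1,\dots,\hat\ell_t$, we assign a score $V_{t,m}$ to each pair in $\mathcal P_m\times\mathcal G_m$. At the last level it is the cumulative estimated loss. At earlier levels it is a sum of soft minima:
$$\begin{aligned}V_{t,M}(Q,g)&=\sum_{s\le t:\ x_s\in Q}\hat\ell_s(g(x_s)),\\ V_{t,m-1}(R,g)&=\sum_{Q\in\mathcal P_m:\ Q\subseteq R}-\frac1{\eta_m}\ln\Bigg(\frac1{|\mathcal C_m(Q,g)|}\sum_{g'\in\mathcal C_m(Q,g)}e^{-\eta_mV_{t,m}(Q,g')}\Bigg).\end{aligned} \tag{3}$$
All scores vanish at $t=0$. The potential is $\Phi_t=V_{t,0}(\mathcal X,g_0)$.

> **Algorithm 1: SoftChain**
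>
> **Input:** a local covering and parameters $\alpha_1,\dots,\alpha_M>0$. Set $\eta_m=2^m\alpha_m/24$.
>
> For $t=1,\dots,T$:
>
> 1. Get $x_t$. For each $m$, let $Q_m$ be the cell of $\mathcal P_m$ containing it.
> 2. Set $G_0=g_0$. For $m=1,\dots,M$, draw $G_m\in\mathcal C_m(Q_m,G_{m-1})$ with probabilities proportional to $\exp(-\eta_mV_{t-1,m}(Q_m,\cdot))$.
> 3. Play $\hat y_t=G_M(x_t)$. Let $p_t$ be its law given the past, and $P_t$ its distribution function.
> 4. Form $\hat\ell_t$ by (1) and update the scores (3).

**Theorem 2.** *For any local covering of a class $\mathcal F\subseteq[0,1]^{\mathcal X}$, SoftChain with one-sided feedback satisfies*
$$\mathrm{Reg}_T(\mathcal F)\le2^{-M}T+24\sum_{m=1}^M2^{-m}\Big(\frac{H_m}{\alpha_m}+T\alpha_m\ln\Big(1+\frac1{\alpha_m}\Big)\Big). \tag{4}$$

The proof is in Appendix B. If $H_m=0$, there is only one child at level $m$ and the algorithm does not depend on $\alpha_m$. That term of (4) can then be dropped by letting $\alpha_m\to0$, and we read the tuning $\alpha_m=0$ in this way.

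Every totally bounded class has a *global covering*. Take $\mathcal P_m=\{\mathcal X\}$, let $\mathcal G_m$ be a smallest $2^{-m}$-cover, and set $B_m=|\mathcal G_m|$, so that $H_m=\ln\mathcal N(2^{-m})$.

**Corollary 3.** *Let $\mathcal F\subseteq[0,1]^{\mathcal X}$ be totally bounded, $\varepsilon\in(0,1)$ and $\lambda=\ln(8/\varepsilon)$. Run SoftChain with one-sided feedback on the global covering of depth $M=\lfloor\log_2(1/\varepsilon)\rfloor$, with $\alpha_m=\sqrt{H_m/(\lambda T)}$. Then*
$$\mathrm{Reg}_T(\mathcal F)\le5\varepsilon T+96\int_{\varepsilon/2}^{1/2}\sqrt{\lambda T\ln\mathcal N(u)}\,du.$$

Theorem 4 of CGGG is this bound with $1/\varepsilon$ in place of $\lambda$, with $2^7$ in place of $96$, and with an extra nonnegative term. It follows from Corollary 3: for $\varepsilon\le1/5$ we have $\lambda\le1/\varepsilon$, and for $\varepsilon>1/5$ the term $5\varepsilon T$ already exceeds any possible regret.

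### 4.2 Efficient chaining for Lipschitz policies

Let $\mathcal F$ be the class of all $1$-Lipschitz functions $[0,1]^d\to[0,1]$. In the *dyadic covering*, $\mathcal P_m$ consists of the $2^{md}$ dyadic cubes of side $2^{-m}$. We take $g_0=0$, and for $m\ge1$ we let $\mathcal G_m$ consist of the constant functions with values in $\{0,2^{-m},2\cdot2^{-m},\dots,1\}$.

On a cube of $\mathcal P_m$, a policy stays within $2^{-m-1}$ of its value at the center. Rounding that value to the grid costs another $2^{-m-1}$, so (2) holds. A grid point has at most $B_m=7$ children, so $H_m\le2\cdot2^{md}$.

**Theorem 4 (main result).** *Let $\mathcal F$ be the class of all $1$-Lipschitz functions $[0,1]^d\to[0,1]$, and let $T\ge3$. Run SoftChain with one-sided feedback on the dyadic covering of depth $M=\lfloor(\log_2T)/\max\{d,2\}\rfloor$. Take $\alpha_m=2^{md/2}/\sqrt{T\ln T}$ if $d\le2$, and $\alpha_m=3^{m-M}$ if $d\ge3$. Then, with absolute constants,*
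$$\mathrm{Reg}_T(\mathcal F)=\begin{cases}O\big(\sqrt{T\ln T}\big)&\text{if }d=1,\\ O\big(\sqrt T(\ln T)^{3/2}\big)&\text{if }d=2,\\ O\big(T^{(d-1)/d}\big)&\text{if }d\ge3.\end{cases}$$
*The running time per round is $O\big(T^{1/\max\{d,2\}}\big)$.*

The proof is in Appendix C. Since $\frac{d-1}d<\frac{d-1/3}{d+2/3}$ and $\frac1d<\frac{1+\log_23}{d+2/3}$, this gives both the regret bound and the running time of Theorem 6 of CGGG, for every $d$.

For $d\ge3$ the rate is optimal even with full information (Hazan and Megiddo, 2007). We recall the standard argument. Present $T$ distinct points of a grid of mesh $\delta=1/\lceil T^{1/d}\rceil$, and let each loss be $y$ or $1-y$ according to a fair coin. Every learner has expected loss $T/2$. Every assignment of values in $\{0,\delta\}$ to the grid extends to a policy in $\mathcal F$, so the expected regret is at least $\delta T/2\ge T^{(d-1)/d}/4$.

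## 5. Full Information through the Same Algorithm

With full information we run SoftChain with $\hat\ell_t=\ell_t$. The action space can then be any metric space of diameter at most $1$.

**Theorem 5.** *Run SoftChain with $\hat\ell_t=\ell_t$ and $\alpha_m=\sqrt{H_m/T}$.*

*(a) If $\mathcal F\subseteq\mathcal Y^{\mathcal X}$ is totally bounded and $\varepsilon\in(0,1]$, the global covering of depth $\lfloor\log_2(1/\varepsilon)\rfloor$ gives*
$$\mathrm{Reg}_T(\mathcal F)\le2\varepsilon T+96\int_{\varepsilon/2}^{1/2}\sqrt{T\ln\mathcal N(u)}\,du.$$

*(b) If $\mathcal F$ is the class of $1$-Lipschitz functions $[0,1]^d\to[0,1]^p$, a dyadic covering gives regret $O(\sqrt{pT})$ for $d=1$, $O(\sqrt{pT}\ln T)$ for $d=2$, and $O(p^{1/d}T^{(d-1)/d})$ for $d\ge3$.*

The proof is in Appendix D. This contains Theorem 7 of CGGG, whose general bound is $5\varepsilon T+2^7\int_{\varepsilon/2}^{1/2}\big(2\sqrt{T\ln\mathcal N(u)}+\ln\mathcal N(u)\big)\,du$.

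## Appendix A. Two Useful Lemmas

**Proof of Lemma 1.** (a) For $z\ge y$ we have $P(z)>0$, so $\mathbb E\,w(z)=1$. The integral in (1) therefore has mean $(1-y)-\ell(1)+\ell(y)$.

(b) Almost everywhere, $\hat\ell'=1-(1-\ell')w$ lies in $[-2w,1]$. Put $\xi(z)=1$ for $z<y$ and $\xi(z)=w(z)$ for $z\ge y$. Using the upper bound on $\hat\ell'$ to the left of $y$ and the lower bound to the right, we get
$$0\le\hat\ell(y)-\inf_J\hat\ell\le2\int_J\xi(z)\,dz.$$

Each $\xi(z)$ equals $1/q$ with probability $q$ and $0$ otherwise, where $q=1$ if $z<y$ and $q=P(z)$ if $z\ge y$. In both cases $q\ge P(y)$, so
$$\mathbb E\,\psi(\alpha\xi(z))=q\,\psi(\alpha/q)=\frac{\alpha^2}{q+\alpha}\le\frac{\alpha^2}{P(y)+\alpha}.$$

Since $J$ has length at most $h$ and $\psi(0)=0$, Jensen's inequality gives $\psi\big(\frac1h\int_J\alpha\xi\big)\le\frac1h\int_J\psi(\alpha\xi)$. Taking expectations and using that $\psi$ is increasing proves (b). ∎

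The second lemma compares a nested soft minimum with an ordinary mean.

**Lemma 6.** *Let $G_0,\dots,G_M$ be a Markov chain on finite sets, with $G_0$ constant, and let $X$ be a real function of $G_M$. Given $\eta_1,\dots,\eta_M>0$, define*
$$D_M=X,\qquad D_{m-1}=-\frac1{\eta_m}\ln\mathbb E\big[e^{-\eta_mD_m}\,\big|\,G_{m-1}\big]. \tag{5}$$
*If each $c_m$ is a function of $G_{m-1}$ with $c_m\le X$ almost surely, then*
$$\mathbb EX\le D_0+\sum_{m=1}^M\frac1{\eta_m}\,\mathbb E\,\psi\big(\eta_m(X-c_m)\big).$$

**Proof.** Write $\mathbb E_m$ for expectation given $G_0,\dots,G_m$. By the Markov property, the conditional expectation in (5) equals $\mathbb E_{m-1}$.

Fix $m$. Backward induction on $k=M,\dots,m$ gives $c_m\le D_k\le\mathbb E_kX$. The lower bound is preserved because (5) is monotone, and the upper bound by Jensen's inequality. Hence $U=\eta_m(D_m-c_m)$ satisfies
$$0\le U\le\mathbb E_m[\eta_m(X-c_m)].$$

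For $v>0$ and $u\ge0$ we have $-\ln v\ge1-v$ and $1-e^{-u}\ge1-\frac1{1+u}=u-\psi(u)$. Therefore
$$\eta_m(D_{m-1}-c_m)=-\ln\mathbb E_{m-1}e^{-U}\ge\mathbb E_{m-1}\big[U-\psi(U)\big].$$
Take expectations and use that $\psi$ is increasing and convex:
$$\eta_m\big(\mathbb ED_m-\mathbb ED_{m-1}\big)\le\mathbb E\,\psi(U)\le\mathbb E\,\psi\big(\eta_m(X-c_m)\big).$$
Dividing by $\eta_m$ and summing over $m$ proves the lemma. ∎

## Appendix B. Proof of Theorem 2

The algorithm has finitely many possible runs, so all expectations below are finite.

**The learner's loss is bounded by the growth of the potential.** Fix a round $t$ and condition on the past. Let $G_0,\dots,G_M$ now denote a rerun of step 2 that is independent of $\hat y_t$. Then $Y=G_M(x_t)$ has law $p_t$. Put
$$D_m=V_{t,m}(Q_m,G_m)-V_{t-1,m}(Q_m,G_m),$$
so that $D_M=\hat\ell_t(Y)$ and $D_0=\Phi_t-\Phi_{t-1}$.

The scores of cells not containing $x_t$ do not change in round $t$. So only the term $Q=Q_m$ of (3) changes, and
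$$e^{-\eta_mD_{m-1}}=\frac{\sum_{g'}e^{-\eta_mV_{t,m}(Q_m,g')}}{\sum_{g'}e^{-\eta_mV_{t-1,m}(Q_m,g')}}=\mathbb E\big[e^{-\eta_mD_m}\,\big|\,G_{m-1},\hat y_t\big], \tag{6}$$
where $g'$ ranges over $\mathcal C_m(Q_m,G_{m-1})$. For fixed $\hat y_t$, this is the recursion (5).

Let $J_m\subseteq\mathcal Y$ be the closed ball around $G_{m-1}(x_t)$ of radius $\sum_{k\ge m}3\cdot2^{-k}=6\cdot2^{-m}$. By the definition of children, it contains $Y$. Its diameter is at most $h_m=12\cdot2^{-m}$, and $\eta_m=\alpha_m/(2h_m)$.

Apply Lemma 6 for fixed $\hat y_t$ with $c_m=\inf_{J_m}\hat\ell_t$, and then average over $\hat y_t$:
$$\mathbb E\,\hat\ell_t(Y)\le\mathbb E[\Phi_t-\Phi_{t-1}]+\sum_{m=1}^M\frac1{\eta_m}\,\mathbb E\,\psi\Big(\frac{\alpha_m}{2h_m}\big(\hat\ell_t(Y)-\inf_{J_m}\hat\ell_t\big)\Big). \tag{7}$$

The pair $(Y,J_m)$ is independent of $\hat y_t$, so Lemma 1 applies with this pair held fixed. By part (a), the left side of (7) equals $\mathbb E\,\ell_t(Y)=\mathbb E\,\ell_t(\hat y_t)$. By part (b), the $m$-th expectation in the sum is at most
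$$\sum_yp_t(y)\frac{\alpha_m^2}{P_t(y)+\alpha_m}\le\sum_y\int_{P_t(y)-p_t(y)}^{P_t(y)}\frac{\alpha_m^2\,du}{u+\alpha_m}=\alpha_m^2\ln\Big(1+\frac1{\alpha_m}\Big). \tag{8}$$

Averaging over the past and summing over $t$, with $\Phi_0=0$, we obtain
$$\mathbb E\sum_{t=1}^T\ell_t(\hat y_t)\le\mathbb E\,\Phi_T+T\sum_{m=1}^M\frac{\alpha_m^2}{\eta_m}\ln\Big(1+\frac1{\alpha_m}\Big). \tag{9}$$

**The potential is bounded by the loss of any policy.** Fix $f\in\mathcal F$ and approximations $f_{m,Q}$ as in (2). Suppose $Q\in\mathcal P_m$ is contained in $R\in\mathcal P_{m-1}$. Then $\rho_Q(f_{m-1,R},f_{m,Q})\le2^{1-m}+2^{-m}$, so $f_{m,Q}$ is a child of $f_{m-1,R}$ on $Q$. Keeping only this child in each inner sum of (3) gives
$$V_{T,m-1}(R,f_{m-1,R})\le\sum_{Q\in\mathcal P_m:\ Q\subseteq R}\Big(V_{T,m}(Q,f_{m,Q})+\frac{\ln B_m}{\eta_m}\Big).$$

Let $y_t^*=f_{M,Q}(x_t)$, where $Q$ is the cell of $\mathcal P_M$ containing $x_t$. Iterating the last inequality from $f_{0,\mathcal X}=g_0$ yields
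$$\Phi_T\le\sum_{t=1}^T\hat\ell_t(y_t^*)+\sum_{m=1}^M\frac{H_m}{\eta_m}. \tag{10}$$

The action $y_t^*$ is deterministic. Step 2 gives every child positive probability, so $p_t(y_t^*)>0$. Lemma 1(a) and (2) then give
$$\mathbb E\,\hat\ell_t(y_t^*)=\ell_t(y_t^*)\le\ell_t(f(x_t))+2^{-M}.$$
Combining this with (9) and (10), and substituting $1/\eta_m=24\cdot2^{-m}/\alpha_m$, proves (4). ∎

## Appendix C. Proof of Theorem 4

**Regret.** The first term of (4) is $2^{-M}T\le2T^{1-1/\max\{d,2\}}$. Recall that $H_m\le2\cdot2^{md}$.

If $d\le2$, then $\ln(1+1/\alpha_m)\le\ln(1+T)\le2\ln T$. The $m$-th summand of (4) is therefore at most $4\cdot2^{m(d/2-1)}\sqrt{T\ln T}$. For $d=1$ these bounds form a convergent geometric series. For $d=2$ they are equal, and there are $M\le\log_2T$ of them.

If $d\ge3$, put $k=M-m$. Since $2^{Md}\le T$, we have $H_m\le2T\,8^{-k}$. With $\alpha_m=3^{-k}$, the $m$-th summand is at most
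$$2^{-M}T\Big(2\,(3/4)^k+(2/3)^k\ln(1+3^k)\Big).$$
The sum over $k\ge0$ is $O(2^{-M}T)=O(T^{(d-1)/d})$.

**Running time.** Round $t$ reads and changes only the scores of the cells $Q_0,\dots,Q_M$. There are $\sum_m|\mathcal G_m|=O(2^M)$ such scores, each with at most seven children. We store the scores in a tree of dyadic cubes and create those of a cube, equal to zero, on its first visit.

One forward pass through the levels computes $p_t$, which is supported on the grid of mesh $\delta=2^{-M}$. The weight $w_t$ in (1) is constant on $[y,y+\delta)$ for each grid point $y<1$. So $\hat\ell_t$ is computed on the grid from $\hat\ell_t(1)=\ell_t(1)$ and
$$\hat\ell_t(y)=\hat\ell_t(y+\delta)-\delta+\big(\delta+\ell_t(y)-\ell_t(y+\delta)\big)\,w_t(y),$$
where the last term vanishes for $y<\hat y_t$. One backward pass, using (6), computes the increments of the scores. Each of these steps costs $O(2^M)=O\big(T^{1/\max\{d,2\}}\big)$. ∎

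## Appendix D. Remaining Proofs from Sections 4 and 5

Consider the global covering of depth $M=\lfloor\log_2(1/\varepsilon)\rfloor$, so that $\varepsilon\le2^{-M}\le2\varepsilon$. Since $\mathcal N$ is nonincreasing,
$$\sum_{m=1}^M2^{-m}\sqrt{H_m}\le2\sum_{m=1}^M\int_{2^{-m-1}}^{2^{-m}}\sqrt{\ln\mathcal N(u)}\,du\le2\int_{\varepsilon/2}^{1/2}\sqrt{\ln\mathcal N(u)}\,du. \tag{11}$$

**Proof of Corollary 3.** The tangent bound $\ln v\le\lambda-1+ve^{-\lambda}$, applied with $v=1+1/\alpha$, gives
$$\alpha\ln(1+1/\alpha)\le\lambda\alpha+e^{-\lambda}=\lambda\alpha+\varepsilon/8.$$
With the stated $\alpha_m$, the right side of (4) is thus at most $2\varepsilon T+3\varepsilon T+48\sum_m2^{-m}\sqrt{\lambda TH_m}$. Now apply (11). ∎

**Proof of Theorem 5.** Appendix B uses the assumption $\mathcal Y=[0,1]$ only through Lemma 1. With $\hat\ell_t=\ell_t$, unbiasedness is trivial. The argument of $\psi$ in (7) is at most $\alpha_m/2$, because $\ell_t$ is $1$-Lipschitz. So the bound (8) can be replaced by $\alpha_m^2$, and (4) holds with the logarithm replaced by $1$. For $\alpha_m=\sqrt{H_m/T}$ this reads
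$$\mathrm{Reg}_T(\mathcal F)\le2^{-M}T+48\sum_{m=1}^M2^{-m}\sqrt{TH_m}. \tag{12}$$
Part (a) follows from (11).

For (b), assume $T\ge p$, since otherwise the trivial bound $T$ suffices. Use the covering of Section 4.2 with the product grid in $[0,1]^p$. Then $B_m=7^p$ and $H_m\le2p\,2^{md}$, so the right side of (12) is at most
$$2^{-M}T+48\sqrt{2pT}\sum_{m=1}^M2^{m(d/2-1)}.$$
Taking $M=\lfloor\log_2(T/p)/\max\{d,2\}\rfloor$ gives the three rates. ∎
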